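# A Universal Bound on the Number of Averages Needed for Robust Estimation in Linear and Local Parametric Families

Claude

*Autonomous unpublished manuscript*

**Summary.** The data follow a distribution close in total variation to a $d$-parameter family. Suppose that the family is linear, or is an exponential family with bounded likelihood ratios, or is a smooth nonsingular family restricted to a small neighborhood of one point. It is proved that there is a fixed list of $\exp(d^{1/2+o(1)})$ bounded functions whose averages retain any prescribed fraction, short of all, of the total variation distance between any two members of the family. For linear and local families, no moment, symmetry or independence condition is placed on the scores. The resulting minimum distance estimator has essentially the guarantees of Yatracos' estimator. Up to a power of $\log d$, the worst-case loss from a shorter list is also determined, and the exponent $1/2$ cannot be lowered. For comparison, the worst linear families need $d$ averages under Cramér–von Mises contamination and $\exp(\Theta(d))$ under Kolmogorov contamination.

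## 1. Introduction

Let $\{P_\theta\}$ be a family with $d$ real parameters, and let the observations be drawn from a distribution $G$ near some $P_\theta$. Millar, 1981, measured nearness by the $L^2(H)$ distance between distribution functions, and proved that the corresponding minimum distance estimator is locally asymptotically minimax. His estimator is locally an orthogonal projection, so it uses the data only through $d$ averages. As in the classical theory of sufficiency, the sample can be replaced by a few sums.

Millar noted that $L_1$ and Kolmogorov neighborhoods are harder to handle. This paper asks how much of the reduction to sums survives for them. How many averages, chosen before the data are seen, must a distance use in order to protect an arbitrary model as well as any procedure can?

Two extremes are familiar. Minimum distance functionals have nearly the smallest possible bias over neighborhoods in their own metric (Donoho and Liu, 1988). For total variation this is realized by the method of Yatracos, 1985; see Compton and Li, 2026, for a recent development. After discretization, that method records the frequencies of exponentially many sets. At the other extreme, locally linear estimators use $d$ averages and can lose a factor of order $\sqrt d$ in bias (He and Simpson, 1993). The same factor appears in the bounds for kernel distances in the normal model (Chérief-Abdellatif and Alquier, 2022).

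The closest earlier results come from Banach space theory. For the span of $d$ independent signs, an inequality of Pisier, 1980, shows that $\exp(c\sqrt d)$ averages are necessary. A construction of Bourgain, 1984, built on independence, shows that Pisier's inequality is sharp; see also Iyer et al., 2020. For general families I know of no earlier bound of the form $e^{o(d)}$. A $d$-dimensional subspace of $L_1$ does embed in $\ell_1^N$ with $N$ nearly linear in $d$ (Bourgain, Lindenstrauss and Milman, 1989; Talagrand, 1990). Those embeddings, however, are not controlled outside the subspace, which is where the contamination lies.

The main result here is that independent signs are the worst case, up to logarithms. For *every* $d$-dimensional space of signed measures, $\exp(d^{1/2+o(1)})$ averages retain 99% of the $L_1$ norm. This applies globally to linear families, and locally to smooth nonsingular ones. With the examples of Sect. 3, it gives the following comparison. Each entry is the number of averages needed, for the worst linear family, to keep the bias within a constant factor of the best possible. Bias is measured in the metric that defines the neighborhoods.

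| Neighborhoods | Number of averages |
|---|---|
| $L^2(H)$ | $d$ |
| $L_1$ | $\exp(d^{1/2+o(1)})$ |
| Kolmogorov | $\exp(\Theta(d))$ |

An informal account of the proof may help. One wants to approximate the sign of each score by a function that is bounded everywhere. If, after a change of density, the $L_1$ and $L_2$ norms of the scores are comparable, polynomials of degree about $\sqrt d$ will do. In general the scores have rare large values, which force a much higher degree. We regard the scores as the rows of a matrix of rank $d$ and pass to an extremal weighted submatrix. There, quadratic forms in the singular vectors must concentrate. A fourth moment inequality, Lemma (4.2), turns this concentration into the missing comparison of norms.

Several devices are borrowed. Submatrices of density $\exp(-d^{1/2+o(1)})$ appear for Boolean matrices in Lovett, 2016; related square root bounds are in Barak, Kothari and Steurer, 2017, and, for bounded matrices, in Gál and Syed, 2021. Paying entropy to regularize a covariance is in the spirit of Eldan, 2020. The chaining follows Krahmer, Mendelson and Rauhut, 2014. The covering argument is a quadratic variant of the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991), suggested by the use of pairs of sampled parities in Mande and Sanyal, 2020. It iterates a matrix Khintchine inequality, as in Haagerup and Pisier, 1993.

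Section 2 states the theorems. Section 3 gives examples and lower bounds, Sect. 4 gives the proofs, and Sect. 5 records extensions and limitations.

## 2. Statement of Main Results

Throughout, $d\ge2$ and $L=2+\log d$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The sample space is an arbitrary measurable space. For a finite signed measure $e$, write $e(\psi)=\int\psi\,de$ and $|e|_1=\sup\{e(\psi):|\psi|\le1\}$.

For a linear space $V$ of bounded measurable functions, put

$$|e|_V=\sup\{e(\psi):\psi\in V,\ \sup_x|\psi(x)|\le1\}.\tag{2.1}$$

Then $|e|_V\le|e|_1$ for every $e$, and $|e|_V$ is determined by $\dim V$ integrals.

**(2.2) Theorem.** *Let $\mathcal E$ be any $d$-dimensional space of finite signed measures.*

*(a) For every $0<\eta<1$ there is a space $V$ such that*
$$\log\dim V\le\eta^{-3}L^C\sqrt d,\qquad |e|_V\ge(1-\eta)|e|_1\quad(e\in\mathcal E).$$

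*(b) For every $N\ge d$ there is a space $V$ of dimension at most $N$ such that*
$$|e|_V\ge L^{-C}\min\Big(1,\frac{\log N}{\sqrt d}\Big)|e|_1\quad(e\in\mathcal E).$$

By Example (3B), the dependence on $d$ and $N$ is best possible apart from the powers of $L$.

For the statistical application, the family $\{P_\theta,\theta\in\Theta\}$ must satisfy one of three conditions.

(2.3) *Linear family.* The differences $P_\theta-P_{\theta'}$ span a space of dimension $d$.

(2.4) *Bounded exponential family.* The $P_\theta$ belong to a $d$-parameter exponential family, and their densities with respect to one member $P_0$ lie in $[B^{-1},B]$.

(2.5) *Local smooth family.* The map $\theta\mapsto P_\theta$ is continuously differentiable in $|\cdot|_1$ near $\theta_0\in R^d$, with injective derivative at $\theta_0$. The set $\Theta$ is a sufficiently small ball about $\theta_0$, whose radius may depend on the family and on $\eta$.

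In cases (2.3) and (2.5), set $B=1$. Let $\hat P_n$ be the empirical measure of $n$ independent observations from $G$.

**(2.6) Theorem.** *Let $0<\eta<1$, and assume one of (2.3)–(2.5). There is a finite class $\mathcal F$ of functions bounded by 1, whose span has dimension at most*
$$\exp\big[(B^2/\eta)^3L^C\sqrt d\,\big],$$
*such that $D(G,P)=\max_{\psi\in\mathcal F}|G(\psi)-P(\psi)|$ satisfies*
$$D(P_\theta,P_{\theta'})\ge(1-\eta)|P_\theta-P_{\theta'}|_1\qquad(\theta,\theta'\in\Theta).\tag{2.7}$$
*If $\hat\theta_n$ is a measurable minimizer of $D(\hat P_n,P_\theta)$ over $\Theta$, then for all $n$, $G$ and $\theta\in\Theta$,*
$$E\,|P_{\hat\theta_n}-P_\theta|_1\le\frac2{1-\eta}\left[\,|G-P_\theta|_1+2\sqrt{\frac{d\log(18B^2/\eta)}n}\,\right].\tag{2.8}$$

The class $\mathcal F$ depends neither on $n$ nor on the amount of contamination. The sampling term in (2.8) involves the number of parameters, and not the number of averages.

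**Subsection 2A: Minimax Bias.** Let $\gamma(\theta)$ be a bounded real parameter. Let $b_\gamma(\varepsilon)$ be the smallest maximum bias, over $\theta\in\Theta$ and $|G-P_\theta|_1\le\varepsilon$, of a functional that has complete knowledge of $G$. Put
$$\omega(t)=\sup\{|\gamma(\theta)-\gamma(\theta')|:|P_\theta-P_{\theta'}|_1\le t\}.$$
The choice $G=(P_\theta+P_{\theta'})/2$ gives the standard bound $b_\gamma(\varepsilon)\ge\omega(2\varepsilon)/2$.

Now estimate $\gamma$ by the midpoint of its range over $\{\theta:D(G,P_\theta)\le\varepsilon\}$. Under the hypotheses of (2.6), the bias is at most
$$\tfrac12\,\omega\big(2\varepsilon/(1-\eta)\big)\le b_\gamma\big(\varepsilon/(1-\eta)\big).$$
So, for all $\gamma$ and $\varepsilon$ at once, keeping only the averages costs no more than enlarging the contamination radius by the factor $(1-\eta)^{-1}$.

## 3. Examples

The lower bounds in this section concern the maximum bias of any functional that depends on $G$ only through $N$ prescribed integrals $G(\phi_1),\dots,G(\phi_N)$.

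**(3A) Hilbertian Neighborhoods.** Let $H$ be a finite measure on the line. Let $\xi_1,\dots,\xi_d$ span the differences of the distribution functions of a linear family. The $L^2(H)$ projection of $G$ on the family is determined by the averages of the $d$ bounded functions $x\mapsto\int_{[x,\infty)}\xi_i\,dH$. This is Millar's situation.

**(3B) Independent Signs.** This example is a direct translation of Pisier's inequality. That inequality says that if $\phi$ maps $\{-1,1\}^d$ into the unit ball of an $m$-dimensional normed space, and $s,x$ are independent and uniform, then
$$E_s\big\|E_x\langle s,x\rangle\phi(x)\big\|\le C\log(m+1).$$

Let $P_0$ be uniform on the cube, let $e_\theta=\langle\theta,x\rangle P_0$, and let $P_\theta=P_0+e_\theta$ for $\sum|\theta_i|\le1$. Take $\phi=(1,\phi_1,\dots,\phi_N)$, with the norm $\|y\|=\min\{|q|_1:q(\phi)=y\}$ on the span of its values. We obtain a sign vector $s$ and a signed measure $q$ of total mass zero with
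$$q(\phi)=e_s(\phi),\qquad |q|_1\le C\log(N+2).$$
By Khintchine's inequality, $|e_s|_1\ge\sqrt{d/2}$. This proves the sharpness claimed after (2.2).

To see the effect on bias, let $\varepsilon\le1/d$ and $t=\varepsilon/(C\log(N+2))$. Add one common positive measure to $(1-\varepsilon/2)(P_{ts}+tq_-)$ and to $(1-\varepsilon/2)(P_0+tq_+)$, so that both become probabilities. They have the same averages, and they lie within $\varepsilon$ of $P_{ts}$ and $P_0$ respectively. Hence the maximum bias in $|\cdot|_1$ is at least $c\,\varepsilon\sqrt d/\log(N+2)$.

**(3C) Cell Counts.** In the same family, let $V$ be spanned by the indicators of a partition $A_1,\dots,A_N$, as in minimum chi-square. The subgaussian bound $|E(x\mid A)|^2\le2\log(1/P_0(A))$ and Jensen's inequality give
$$E_s|e_s|_V\le\sum_jP_0(A_j)\,|E(x\mid A_j)|\le\sqrt{2\log N}.$$
Grouping the data therefore requires $e^{cd}$ cells to retain half the distance.

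**(3D) Kolmogorov Neighborhoods.** For any linear family, a net on the unit sphere of the space of differences shows that $(3/\eta)^d$ values of the distribution function retain the fraction $1-\eta$ of the Kolmogorov distance. Here exponential growth is unavoidable.

List the sign vectors as $u_1,\dots,u_m$, where $m=2^d$. Let $F_0$ be the uniform distribution function on $\{1,\dots,m+1\}$. For $\theta$ near zero, put $F_\theta(j)=F_0(j)+\langle\theta,u_j\rangle$, $j\le m$. The Kolmogorov distance from $F_\theta$ to $F_0$ is $\sum|\theta_i|$.

After summation by parts, $N$ averages amount to the pairings of the distribution function with a subspace of $\ell_1^m$ of dimension at most $N$. An Auerbach basis gives weights $\lambda_j$, with $\sum\lambda_j\le N$, such that $|v_j|\le\lambda_j$ for every $v$ in its unit ball. For a random sign vector $s$ and $t=\sqrt{2d\log2N}$, Hoeffding's inequality yields
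$$E\sup_v\Big|\sum_jv_j\langle s,u_j\rangle\Big|\le t+\sum_j\lambda_jE(|\langle s,u_j\rangle|-t)_+\le t+d/t\le2t.$$

By the Hahn–Banach theorem, for some $s$ there is a vector $q$ with $\max|q_j|\le2t$ that has the same pairings as $(\langle s,u_j\rangle)_j$. For small $\varepsilon$ and $\tau=\varepsilon/2t$, the distribution functions $F_0+\tau q$ and $F_{\tau s}$ have identical averages. The first is within $\varepsilon$ of $F_0$. So the maximum bias is at least
$$\tau d/2=\varepsilon\sqrt{d/(32\log2N)},$$
whereas the minimum Kolmogorov distance functional has bias at most $2\varepsilon$.

**(3E) Families Without Structure.** Condition (2.3) covers the mixtures of any $d+1$ affinely independent distributions, however they overlap. Condition (2.5) covers every minimal exponential family near an interior point. It also covers, locally, logistic regression with any known design distribution that has a finite first moment and spans $R^d$. In each case the bound on the number of averages depends only on $d$ and $\eta$.

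## 4. Proofs

There are five steps. We write $x\lesssim y$ for $x\le L^Cy$. For matrices, $\|\cdot\|$ is the operator norm; for matrices and tensors, $\|\cdot\|_F$ is the Euclidean norm of the entries.

We use the following bound (Tropp, 2015, Theorem 4.1.1). If $A_j$ are fixed $m\times m'$ matrices and $Z_j$ are independent standard normal variables, then
$$E\Big\|\sum Z_jA_j\Big\|\le\sqrt{2\log(m+m')}\,\max\Big(\Big\|\sum A_jA_j^T\Big\|,\Big\|\sum A_j^TA_j\Big\|\Big)^{1/2}.\tag{4.1}$$

**Step (i). A Fourth Moment Inequality.**

**(4.2) Lemma.** *Let $1\le r\le d$, $r\le R\lesssim r$ and $1\le\beta\lesssim r$. Let $w$ be a random vector in $R^r$ with $Eww^T\preceq I$ and $|w|^2\le R$. Suppose that for all symmetric $A$ and all $t\ge1$,*
$$P\big(|w^TAw-\operatorname{tr}A|>\sqrt{\beta t}\,\|A\|_F+\beta t\|A\|\big)\le3e^{-t}.\tag{4.3}$$
*Then there is a subspace $U$ of codimension at most $r/4$ whose orthogonal projection $\Pi_U$ satisfies*
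$$\|E(\Pi_Uw)^{\otimes4}\|_F^2\lesssim r^2+\beta^2r.$$

*Proof.* *(a) Variances.* We first show that $\operatorname{Var}(w^TAw)\lesssim\beta\|A\|_F^2$. Let $\|A\|_F=1$. For each $a=2^{-i}>\beta^{-1/2}$, $i\ge0$, let $A_a$ be the part of $A$ whose eigenvalues have modulus in $(a/2,a]$. The remainder has norm at most $\beta^{-1/2}$, so by (4.3) its quadratic form has variance at most $C\beta$.

Let $\Pi$ project on the range of a nonzero $A_a$. Its rank $n$ satisfies $n\le4/a^2\le4\beta$. By (4.3), $|\Pi w|^2\le7\beta t$ outside an event of probability $3e^{-t}$. Also $E|\Pi w|^2\le n$. Taking $t=1+2\log R$ gives
$$E|\Pi w|^4\le7\beta tn+3R^2e^{-t}\lesssim\beta n.$$
Thus $E(w^TA_aw)^2\lesssim a^2\beta n\le4\beta$. There are at most $CL$ values of $a$, and the claim follows.

*(b) Choice of $U$.* Put $\Sigma=Eww^T$, and define the symmetric tensor
$$\kappa_{ijkl}=Ew_iw_jw_kw_l-\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl}-\Sigma_{il}\Sigma_{jk}.$$
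Write $\kappa(u)$, $\kappa(u,v)$ and $\kappa(A)$ for its contractions with one vector, two vectors and a matrix. For symmetric $A,A'$,
$$\operatorname{tr}(\kappa(A)A')=\operatorname{Cov}(w^TAw,w^TA'w)-2\operatorname{tr}(A\Sigma A'\Sigma).\tag{4.4}$$
By (a), there is a number $3\le\beta_1\lesssim\beta$ with $\operatorname{Var}(w^TAw)\le(\beta_1-2)\|A\|_F^2$. Consequently
$$\|\kappa(A)\|_F\le\beta_1\|A\|_F,\qquad\|\kappa\|_F\le r\beta_1.\tag{4.5}$$

Let $\kappa_U$ be the restriction of $\kappa$ to $U$, and let $\lambda=4\log(1+\beta_1^2)$. Choose $U$ to minimize
$$\log(r^2+\|\kappa_U\|_F^2)+\lambda\operatorname{codim}(U)/r.$$
Comparison with the whole space shows that $\operatorname{codim}U\le r/4$. From now on we work in $U$, writing $w,\kappa$ for $\Pi_Uw,\kappa_U$. Relations (4.3)–(4.5) remain valid.

Put $\chi^2=r^2+\|\kappa\|_F^2$. Deleting a unit direction $u$ from $U$ lowers $\chi^2$ by at least $\|\kappa(u)\|_F^2$. Minimality therefore gives
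$$\|\kappa(u)\|_F^2\le(1-e^{-\lambda/r})\chi^2\le\lambda\chi^2/r\qquad(|u|=1).\tag{4.6}$$

*(c) A covering bound.* For $|u|\le1$, let
$$T_u=E\langle u,w\rangle^2ww^T,\qquad S_u=T_u^{1/2}.$$
Then $\|S_u\|_F^2\le R$, $\|T_u-\kappa(u,u)\|\le3$ and $\|T_u\|\le\beta_1+3$. Put $\zeta=\beta+\chi/\sqrt r$. We claim that, for $1\le\varepsilon\le\sqrt{\beta_1+3}$, the set $\{S_u\}$ contains an $8\varepsilon$-net $\mathcal N$ in operator norm with
$$\log|\mathcal N|\lesssim1+\zeta/\varepsilon^2.\tag{4.7}$$

Let $Z,Z'$ be independent standard normal vectors in $U$. Given $Z$, apply (4.1) to $\kappa(Z,Z')$ as a series in $Z'$. The variance parameter is the squared norm of the linear map $v\mapsto\kappa(Z,v)$ from $U$ to $U\otimes U$. This map is itself a Gaussian series in $Z$. Its two variance parameters are at most $\lambda\chi^2/r$ and $\beta_1^2$, by (4.6) and (4.5). A second application of (4.1) gives
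$$E\|\kappa(Z,Z')\|\lesssim\zeta.\tag{4.8}$$

Now fix $u$, and put $S=(T_u+\varepsilon^2I)^{1/2}\succeq I$. Let $A_j=\kappa(u,e_j)$, where $(e_j)$ is an orthonormal basis of $U$. By symmetry of $\kappa$, (4.4) and the Cauchy–Schwarz inequality,
$$\Big(v^T\sum_jA_j^2\,v\Big)^{1/2}=\|\kappa(u,v)\|_F\le\sqrt{\beta_1v^TT_uv}+2|v|\le3\sqrt{\beta_1}\,|Sv|.$$
The symmetric matrices $X_j=\int_0^\infty e^{-tS}A_je^{-tS}\,dt$ solve $SX_j+X_jS=A_j$. The triangle inequality for the block row $[X_1,X_2,\dots]$ gives
$$\Big\|\sum X_j^2\Big\|^{1/2}\le3\sqrt{\beta_1}\int_0^\infty\|Se^{-tS}\|\,\|e^{-tS}\|\,dt\le3\sqrt{\beta_1}\int_0^\infty\min(\|S\|,t^{-1})e^{-t}\,dt\lesssim\sqrt\beta.$$
So $X=\sum(Z_j+Z_j')X_j$ satisfies $\kappa(u,Z+Z')=SX+XS$, and $E\|X\|\lesssim\sqrt\beta$ by (4.1).

Choose $\sigma^2=\varepsilon^2/(L^C\zeta)$ with $C$ large. By (4.8) and Markov's inequality, with probability at least $1/2$ both $\sigma\|X\|\le\varepsilon$ and $\sigma^2\|\kappa(Z,Z')\|\le\varepsilon^2$. On this event, $S'=S+\sigma X$ is positive semidefinite and $\|S'-S_u\|\le2\varepsilon$. Moreover
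$$\kappa(u+\sigma Z,u+\sigma Z')-S'^2=\kappa(u,u)-T_u-\varepsilon^2I+\sigma^2\kappa(Z,Z')-\sigma^2X^2,$$
which has norm at most $6\varepsilon^2$.

Let $\mathcal O_u$ be the set of $(y,y')$ for which some $S'\succeq0$ satisfies $\|S'-S_u\|\le2\varepsilon$ and $\|\kappa(y,y')-S'^2\|\le6\varepsilon^2$. We have shown that $\mathcal O_u$ has probability at least $1/2$ under $N((u,u),\sigma^2I)$. By Cauchy–Schwarz applied to the likelihood ratio, it has probability at least $\frac14e^{-2/\sigma^2}$ under $N(0,\sigma^2I)$.

For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$. Hence, if $\mathcal O_u$ meets $\mathcal O_{u'}$, then $\|S_u-S_{u'}\|\le(4+\sqrt{12})\varepsilon<8\varepsilon$. An $8\varepsilon$-separated subset of $\{S_u\}$ therefore has at most $4e^{2/\sigma^2}$ elements. This proves (4.7).

*(d) Chaining.* For symmetric $A$, inequality (4.3) applied to $A^2$ gives
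$$P\big(|Aw|>\|A\|_F+\sqrt{\beta t}\,\|A\|\big)\le3e^{-t}\qquad(t\ge1).$$
Let $J\ge0$ be the least integer with $8\cdot2^J\ge\sup_u\|S_u\|$, so that $4^J\lesssim\beta$. For $j<J$, take the net of (4.7) with $\varepsilon=2^j$. At level $J$, take the net $\{0\}$.

Each $S_u$ is the sum of a remainder of norm at most 8 and of $J$ differences between points of consecutive nets. A difference at level $j$ has operator norm at most $24\cdot2^j$ and Frobenius norm at most $2\sqrt R$. The logarithm of the number of such differences is $\lesssim1+\zeta4^{-j}$. A union bound at each level gives
$$\Big(E\sup_u|S_uw|^2\Big)^{1/2}\lesssim\sqrt R+\sum_{j<J}\Big(\sqrt R+\sqrt{\beta(4^j+\zeta)}\Big)\lesssim\sqrt{r+\beta\zeta}.$$

Let $w'$ be an independent copy of $w$. Taking $u=w/\sqrt R$, we obtain
$$\|Ew^{\otimes4}\|_F^2=E\langle w,w'\rangle^4\le R\,E\sup_u|S_uw|^2\lesssim r^2+\beta^2r+\beta\sqrt r\,\chi.$$
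Since $\|Ew^{\otimes4}-\kappa\|_F\le3r$, the same bound holds for $\chi^2$. Solving this quadratic inequality gives $\chi\lesssim r+\beta\sqrt r$. Q.E.D.

**Step (ii). An Extremal Submatrix.** In this step and the next, $M$ is a finite matrix of rank at most $d$, with entries bounded by $d$ in absolute value. Its rows and columns carry probabilities $\mu_0,\nu_0$ of full support, and $E_0$ denotes the mean of a matrix under $\mu_0\otimes\nu_0$. Products and absolute values inside such means are taken entrywise.

**(4.9) Proposition.** *Let $1\le k\le\sqrt d$, $\Lambda=\sqrt d/k$ and $0<b<1$. Let $W$ be a matrix with $W\le|M|-b$ entrywise and $E_0W\ge b$. There are probabilities $\mu=f\mu_0$, $\nu=g\nu_0$ and a matrix $Y$ with the following properties, where $E$ is the mean under $\mu\otimes\nu$ and $m_2=(EM^2)^{1/2}$:*

*(a) $EW>0$, and $\log(\max f\cdot\max g)\lesssim k\log(2d/b)$;*

*(b) every row and every column of $Y$ has mean square at most 1;*

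*(c) $m_2\lesssim E[MY]$ and $EY^4\lesssim\Lambda^2$.*

*Proof.* Put $p=2-1/L$, $\alpha=p/2$ and $K=C_0kL$, where $C_0$ is a large absolute constant. For any $\mu,\nu$, let $\sigma_l$ be the singular values of the integral operator from $L^2(\nu)$ to $L^2(\mu)$ with kernel $M$. Let $\Phi=\sum\sigma_l^p$. Since the rank is at most $d$, we have $m_2\le\Phi^{1/p}\le2m_2$.

Choose $\mu,\nu$ to maximize
$$\frac{EW}{\Phi^{1/p}\,(\max f\cdot\max g)^{1/K}}$$
on the compact set $\{EW\ge0\}$. The ratio is continuous there, because $\Phi^{1/p}\ge E|M|\ge b$. The maximum is at least $b/2d$, as the choice $(\mu_0,\nu_0)$ shows. Since $EW\le\Phi^{1/p}$, we get $\max f\cdot\max g\le(2d/b)^K$. This proves (a).

*Splitting the rows.* Let $\mathcal B$ be a set of rows with $q=\mu(\mathcal B)\in(0,1)$. Let $\Phi_1,\Phi_2$ be the values of $\Phi$ when $\mu$ is conditioned on $\mathcal B$ and on its complement. Since $EW$ is linear in $\mu$, maximality gives
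$$\Phi^{1/p}\le q^{1-1/K}\Phi_1^{1/p}+(1-q)^{1-1/K}\Phi_2^{1/p}.$$
The exponent conjugate to $p$ is at most 3, and $p-1\le1$. Hölder's inequality therefore gives
$$q\Phi_1+(1-q)\Phi_2\ge\Phi/s_q\ge\Phi(2-s_q),\qquad s_q=q^{1-3/K}+(1-q)^{1-3/K}.$$
By Bernoulli's inequality, $s_q-1\le q\,\rho(q)$, where $\rho(q)=q^{-3/K}-1+3/K$. Thus
$$\Phi-q\Phi_1-(1-q)\Phi_2\le q\,\rho(q)\,\Phi.\tag{4.10}$$

On the supports of $\mu$ and $\nu$, write the singular value decomposition $M(i,j)=\sum_l\sigma_l\phi_l(i)\psi_l(j)$, with all $\sigma_l>0$. Extend $\phi_l,\psi_l$ by zero. The random vector $(\sigma_l\phi_l)_l$ has second moment matrix $\Sigma=\operatorname{diag}(\sigma_l^2)$ under $\mu$. Call its two conditional second moment matrices $\Sigma_1,\Sigma_2$. Then $\Phi_i=\operatorname{tr}\Sigma_i^\alpha$ and $\Sigma=q\Sigma_1+(1-q)\Sigma_2$.

We use the formula
$$x^\alpha=c_\alpha\int_0^\infty\log(1+x/\tau)\,\tau^{\alpha-1}d\tau,\qquad c_\alpha=\frac{\alpha\sin\pi\alpha}\pi\ge\frac cL.$$
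Let $h(x)=x-\log(1+x)\ge0$, and let
$$\Delta_{i,\tau}=(\tau I+\Sigma)^{-1/2}(\Sigma_i-\Sigma)(\tau I+\Sigma)^{-1/2}.$$
Since $q\Delta_{1,\tau}+(1-q)\Delta_{2,\tau}=0$, the left side of (4.10) equals
$$c_\alpha\int_0^\infty\big[q\operatorname{tr}h(\Delta_{1,\tau})+(1-q)\operatorname{tr}h(\Delta_{2,\tau})\big]\tau^{\alpha-1}d\tau.$$
Dropping the second term, we find
$$\int_0^\infty\operatorname{tr}h(\Delta_{1,\tau})\,\tau^{\alpha-1}d\tau\le CL\,\Phi\,\rho(q).\tag{4.11}$$

*A block of singular values.* The singular values below $m_2/(2\sqrt d)$ contribute at most $m_2^2/4$ to $\sum\sigma_l^2=m_2^2$. The others lie in at most $L$ dyadic ranges. So some range $[s,2s)$ contains $r$ singular values, where
$$rs^2\ge m_2^2/(6L).\tag{4.12}$$
In particular $\Phi\le24Lrs^{2\alpha}$. Let $\phi,\psi$ be the $R^r$-valued functions formed from the singular vectors of this block. Both have second moment matrix $I$.

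By (4.11), some $\tau\in[s^2,2s^2]$ satisfies $\operatorname{tr}h(\Delta_{1,\tau})\le CrL^2\rho(q)$. For $|y|\le1/2$ and $x>-1$ we have $xy\le h(x)+y^2$. Working in an eigenbasis of $\Delta_{1,\tau}$, we deduce that
$$\operatorname{tr}(A'\Delta_{1,\tau})\le\operatorname{tr}h(\Delta_{1,\tau})+\|A'\|_F^2$$
for symmetric $A'$ with $\|A'\|\le1/2$. Apply this to the matrix obtained from a symmetric $A$ on the block by multiplying on both sides by $\operatorname{diag}(1+\tau/\sigma_l^2)^{1/2}$. That diagonal matrix has norm at most $\sqrt3$, so
$$E(\phi^TA\phi\mid\mathcal B)-\operatorname{tr}A\le9\|A\|_F^2+CrL^2\rho(q)\qquad(\|A\|\le1/6).\tag{4.13}$$
This also holds, trivially, when $q=1$.

*Verification of (4.3).* With $A=I/6$, inequality (4.13) gives $E(|\phi|^2\mid\mathcal B)\le(R/e)q^{-3/K}$, where $R=CrL^2$ and $C$ does not depend on $C_0$. Applying this to $\mathcal B_0=\{|\phi|^2>R\}$ yields
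$$\mu(\mathcal B_0)\le e^{-K/3},\qquad E|\phi|^21_{\mathcal B_0}\le Re^{-K/3}.\tag{4.14}$$

Let $\beta=1+C_1R/K$, with $C_1$ a large absolute constant. If $1\le t\le K/3$ and $q\ge e^{-t}$, then $\rho(q)\le9t/K$. For any symmetric $A$, apply (4.13) to the best admissible positive multiple of $A$. The result is
$$E(\phi^TA\phi\mid\mathcal B)-\operatorname{tr}A\le\sqrt{\beta t}\,\|A\|_F+\beta t\|A\|.$$
Hence the set on which $\phi^TA\phi-\operatorname{tr}A$ exceeds the right side has measure less than $e^{-t}$. The same holds for $-A$.

By (4.14), the vector $w=\phi1_{\mathcal B_0^c}$ satisfies (4.3) for $t\le K/3$. For $t>K/3$ it satisfies (4.3) because $|w^TAw-\operatorname{tr}A|\le2R\|A\|\le\beta t\|A\|$. The same argument applies to the columns, with $z=\psi1\{|\psi|^2\le R\}$.

*The matrix $Y$.* Apply Lemma (4.2) to $w$ and to $z$. Let $\Pi$ project on the intersection of the two subspaces, so that $\operatorname{tr}\Pi\ge r/2$. Put
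$$Y(i,j)=\langle\Pi w(i),\Pi z(j)\rangle/\sqrt R.$$
Property (b) holds because $|w|^2,|z|^2\le R$ and both second moment matrices are at most $I$. Restricting a tensor does not increase its norm, and $\beta\lesssim1+r/k$. Therefore
$$EY^4\le R^{-2}\|E(\Pi w)^{\otimes4}\|_F\,\|E(\Pi z)^{\otimes4}\|_F\lesssim1+\beta^2/r\lesssim\Lambda^2.$$

Finally, $E[M\langle\Pi\phi,\Pi\psi\rangle]=\sum_l\sigma_l\Pi_{ll}\ge sr/2$. By (4.14) and Cauchy–Schwarz, replacing $\phi,\psi$ by $w,z$ changes this mean by at most $m_2\sqrt{2R}\,e^{-K/6}$. With (4.12),
$$E[MY]\ge m_2\big(cL^{-3/2}-\sqrt2\,e^{-K/6}\big).$$
For $C_0$ large, this proves (c). Q.E.D.

**Step (iii). A Bounded Test Matrix of Small Rank.** Let $\mathcal C$ be the convex hull of the matrices $x(i)y(j)$ with $|x(i)|,|y(j)|\le1$. Put $\|A\|_\square=\max_{\Psi\in\mathcal C}E_0[A\Psi]$. We treat two cases together:

(A) $k=\sqrt d$, $\ a=1-\eta/2$, $\ b=\eta/12$;

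(B) $1\le k\le\sqrt d$, $\ a=L^{-C_2}k/\sqrt d$, $\ b=a/12$, where $C_2$ is a large absolute constant.

**(4.15) Proposition.** *There is a number $\Gamma$, independent of $M,\mu_0,\nu_0$, with $\log\Gamma\lesssim\eta^{-3}\sqrt d$ in case (A) and $\log\Gamma\lesssim k$ in case (B), such that the following holds. If $E_0|M|\ge1-b$, then for every matrix $Q$,*
$$E_0|Q|+\Gamma\|M-Q\|_\square\ge a-3b.$$

*Proof.* We may assume that $E_0|Q|\le a-3b$. Then $W=a|M|-|Q|-b$ satisfies the hypotheses of (4.9). Take $\mu,\nu,Y$ from that proposition, and put $m_1=E|M|$. We construct a matrix $\Psi$ of small rank with $|\Psi|\le1$ and
$$E[M\Psi]\ge am_1.\tag{4.16}$$

The functions $\sum_l\sigma_l\phi_l^2$ and $\sum_l\sigma_l\psi_l^2$, summed over all singular values, have mean at most $\sqrt d\,m_2$. Given $0<\delta<1$, put $\Omega=\sqrt d\,m_2/\delta$. Replace by zero the rows and columns of $M$ on which these functions exceed $\Omega$, and also those outside the supports of $\mu,\nu$. Call the result $\tilde M$. The deleted rows, and the deleted columns, have measure at most $\delta$. The rank of $\tilde M$ is at most $d$, and $|\tilde M|\le\Omega$ by Cauchy–Schwarz.

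For odd $n$, the function $\sin(n\arcsin y)/y$ is an even polynomial of degree $n-1$. On $[-1,1]$ its modulus is at most $\min(n,1/|y|)$, and for $|y|\le1/n$ it is at least $2n/\pi$. Let $\varphi_n(x)$ be the integral of its square from $0$ to $x$, normalized so that $\varphi_n(1)=1$. The normalizing constant lies between $4n/\pi^2$ and $2n$. Hence, on $[-1,1]$,
$$|\varphi_n|\le1,\qquad x\varphi_n(x)\ge|x|-3/n,\qquad x\varphi_n(x)\ge\tfrac15\min(|x|,nx^2).$$
Let $\Psi=\varphi_n(\tilde M/\Omega)$, entrywise. It vanishes on the deleted entries, and its rank is at most $(d+1)^{2n}$.

In case (A), $\Lambda=1$. By Hölder's inequality,
$$m_2\lesssim E[MY]\lesssim(E|M|^{4/3})^{3/4}\le\sqrt{m_1m_2},$$
so $m_2\lesssim m_1$. Also
$$E[M\Psi]\ge E|\tilde M|-3\Omega/n\ge m_1-m_2\sqrt{2\delta}-3\sqrt d\,m_2/(\delta n).$$
Thus (4.16) holds with $\delta=\eta^2L^{-C}$ and some odd $n\lesssim\eta^{-3}\sqrt d$.

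In case (B), property (4.9)(b) gives $|E[(M-\tilde M)Y]|\le m_2\sqrt{2\delta}$. So $m_2\lesssim E[\tilde MY]$ for a suitable $\delta=L^{-C}$. Let $n$ be the least odd integer with $n\ge k/\delta$, and put
$$\tau=\Omega/n\le\Lambda m_2,\qquad v=E\min(|\tilde M|,\tilde M^2/\tau)\le5E[M\Psi].$$
The entries of $\tilde M$ of modulus at most $\tau$ form a matrix of $L^2$ norm at most $\sqrt{\tau v}$. The other entries form a matrix of $L^1$ norm at most $v$, and hence of $L^{4/3}$ norm at most $\sqrt{vm_2}$. Therefore
$$m_2\lesssim\sqrt{\tau v}+\sqrt{vm_2}\,(EY^4)^{1/4}\lesssim\sqrt{\Lambda m_2v}.$$
So $m_1\le m_2\lesssim\Lambda E[M\Psi]$. The implied constants do not depend on $a$ or $b$, and (4.16) follows for $C_2$ large.

In both cases, (4.16) and $EW>0$ give
$$E_0[(M-Q)fg\Psi]\ge am_1-E|Q|\ge b.$$
A matrix of rank $m$ with entries bounded by $t$ lies in $mt\,\mathcal C$; to see this, expand its rows in an Auerbach basis of the row space under the maximum norm. Consequently $\Gamma\|M-Q\|_\square\ge1$ for
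$$\Gamma=b^{-1}(d+1)^{2n}(2d/b)^K,$$
and this $\Gamma$ has the stated size. Q.E.D.

**Step (iv). Proof of (2.2).** By the theorem of Lewis, 1978, there are a probability $\nu$ and a measurable $R^d$-valued function $\xi$ such that
$$|\xi|=\sqrt d,\qquad\int\xi\xi^Td\nu=I,\qquad\mathcal E=\{e_v=\langle v,\xi\rangle\nu:v\in R^d\}.$$
If $|e_v|_1=1$, then $|v|^2=\int\langle v,\xi\rangle^2d\nu\le\sqrt d\,|v|$, so $|v|\le\sqrt d$.

Take $a,b$ as in (A) or (B). Let $\mathcal I$ be a $b$-net in the unit sphere of $\mathcal E$, with $|\mathcal I|\le(3/b)^d$. Partition the sample space into at most $(5d/b)^d$ cells, on each of which $\xi$ varies by at most $b/\sqrt d$. Let $A_j$, $j\in\mathcal J$, be the cells of positive measure, and define
$$\nu_0(j)=\nu(A_j),\qquad M(e,j)=e(A_j)/\nu(A_j)\qquad(e\in\mathcal I,\ j\in\mathcal J).$$
This matrix has rank at most $d$ and entries bounded by $d$. Each row has mean absolute value at least $1-b$.

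Let $\mathcal K$ be the set of matrices in $\Gamma\mathcal C$ whose entries are bounded by 1. The support function of an intersection of two symmetric convex bodies is the infimal convolution of their support functions. So, by (4.15),
$$\max_{\Psi\in\mathcal K}E_0[M\Psi]=\inf_Q\big(E_0|Q|+\Gamma\|M-Q\|_\square\big)\ge a-3b$$
whenever $\mu_0$ has full support. By continuity the lower bound holds for all $\mu_0$. The minimax theorem now provides a single $\Psi\in\mathcal K$ with
$$\sum_je(A_j)\Psi(e,j)\ge a-3b\qquad\text{for all }e\in\mathcal I.$$

The matrix $\Psi$ is the expectation of a random matrix of rank at most one with entries in $[-\Gamma,\Gamma]$. Following Maurey's empirical method, average
$$N_0=\big\lceil2\Gamma^2b^{-2}\log(4|\mathcal I||\mathcal J|)\big\rceil$$
independent copies. By Hoeffding's inequality, some realization $\Psi'$ differs from $\Psi$ by at most $b$ in every entry.

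Let $\psi_e$ equal $\Psi'(e,j)/(1+b)$ on $A_j$, and zero on the null cells. These functions are bounded by 1 at every point of the sample space. They span a space $V$ of dimension at most $N_0$, and $e(\psi_e)\ge a-5b$. Since $\mathcal I$ is a $b$-net,
$$|e|_V\ge(a-6b)|e|_1\qquad(e\in\mathcal E).$$

Case (A) proves part (a). Case (B) gives, for $1\le k\le\sqrt d$, a space with
$$\log\dim V\le kL^{C_3},\qquad|e|_V\ge L^{-C}kd^{-1/2}|e|_1.$$
If $\log N\ge L^{C_3}$, part (b) follows on taking $k=\min(\sqrt d,L^{-C_3}\log N)$. Otherwise let $V$ be spanned by the $d$ coordinates of $\xi$. The function $\langle v,\xi\rangle/(|v|\sqrt d)$ shows that $|e_v|_V\ge|v|/\sqrt d\ge|e_v|_1/\sqrt d$, which suffices. Q.E.D.

**Step (v). Proof of (2.6).** Put $\eta'=\eta/(3B^2)$, and choose $\mathcal E$ as follows. Under (2.3), it is the span of the differences. Under (2.4), it consists of the measures $uP_0$ with $u$ an affine function of the sufficient statistic. Under (2.5), it is the range of the derivative $\dot P$ at $\theta_0$. In each case its dimension is at most $d+1$.

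Apply (2.2)(a) with $\eta'/2$. (If $\dim\mathcal E=1$, one sign function suffices.) For each point of an $\eta'/2$-net in the unit sphere of $\mathcal E$, choose a maximizer in (2.1). We obtain a class $\mathcal F$ whose span has the required dimension, with $|\mathcal F|\le(6/\eta')^{d+1}$ and
$$\max_{\psi\in\mathcal F}e(\psi)\ge(1-\eta')|e|_1\qquad(e\in\mathcal E).$$
Under (2.3), this proves (2.7).

Under (2.4), let $u=\log(p_\theta/p_{\theta'})$. By the mean value theorem, $p_\theta-p_{\theta'}=\bar p\,u$ with $B^{-1}\le\bar p\le B$. The best $\psi\in\mathcal F$ for $uP_0$ satisfies
$$\int\bar p\,(|u|-u\psi)\,dP_0\le B\eta'\int|u|\,dP_0\le B^2\eta'\,|P_\theta-P_{\theta'}|_1,$$
which gives (2.7).

Under (2.5), take the ball so small that $e=\dot P(\theta-\theta')$ satisfies $|P_\theta-P_{\theta'}-e|_1\le\eta'|e|_1$ throughout. Then
$$D(P_\theta,P_{\theta'})\ge(1-2\eta')|e|_1\ge(1-3\eta')|P_\theta-P_{\theta'}|_1.$$

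Finally, the triangle inequality and the definition of $\hat\theta_n$ give
$$(1-\eta)|P_{\hat\theta_n}-P_\theta|_1\le2D(\hat P_n,P_\theta)\le2|G-P_\theta|_1+2D(\hat P_n,G).$$
Hoeffding's maximal inequality bounds $ED(\hat P_n,G)$ by $\sqrt{2\log(2|\mathcal F|)/n}$, and (2.8) follows. Q.E.D.

## 5. Extensions

**(5A) Altered Observations.** Suppose that a fraction $\varepsilon$ of the sample is replaced, possibly after the whole sample has been inspected. Then $\hat P_n$ moves by at most $2\varepsilon$ in the distance $D$. So (2.8) holds with $2\varepsilon$ added inside the brackets.

**(5B) Distribution Functions.** Take a linear family on the line and a finite measure $H$. Theorem (2.2) can be applied to the measures $(F_\theta-F_{\theta'})\,dH$. It gives the same bounds for the $L^1(H)$ distance between distribution functions, using the averages of $x\mapsto\int_{[x,\infty)}\psi\,dH$, $\psi\in V$.

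**(5C) Global Variants.** Some restriction on curved families is necessary, even with one parameter. For $P_\theta=N(\theta,1)$ and any finite-dimensional space $V$ of bounded functions, the sequence $P_1,P_2,\dots$ has a subsequence that is Cauchy in $|\cdot|_V$. Its members stay apart in $|\cdot|_1$, so (2.7) fails on the whole line.

**(5D) What Is Not Settled.** The proof establishes the existence of $V$ and gives no fast algorithm for finding it. The powers of $\log d$ and of $\eta^{-1}$ have not been optimized. I do not know whether $\exp(C_\eta\sqrt d)$ averages always suffice in (2.2)(a).
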